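\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Trel}{\mathcal{T}}
\newcommand{\Kop}{\mathcal{K}}

\begin{document}

\title{A bistable threshold population driven by Ornstein-Uhlenbeck noise has its shortest integral relaxation time at matched time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Synaptic noise erases the memory held by a bistable neuronal population.
For Ornstein-Uhlenbeck input, the rate model of such a population is known to reduce to a one-dimensional diffusion when the correlation time of the noise equals the time constant of the population.
We ask whether this solvable point is also where the noise erases memory fastest.
For the symmetric step gain we prove that it is.
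With stationary input of fixed variance, the integral relaxation time of the firing rate has a unique global minimum over all correlation times, exactly at the matched value.
This holds for every positive self-coupling and noise variance, and the minimum is given by one quadrature.
For smooth odd sigmoids such as $\tanh$, the same time is still strictly decreasing at the matched value.
\end{abstract}

\maketitle

A self-exciting population of neurons can store one bit in its firing rate $R(t)$, until fluctuations of its input make it switch.
A minimal description couples a rate equation \cite{Wilson1972} to an Ornstein-Uhlenbeck (OU) current $H(t)$:
\begin{equation}
\begin{split}
 dR&=[\Phi(sR+H)-R]\,dt ,\\
 dH&=-\frac{H}{\tau}\,dt+\frac{\sigma}{\sqrt{\tau}}\,dW .
\end{split}
\label{eq:model}
\end{equation}
Here $\Phi$ is the gain function, $s>0$ is the self-coupling, and the unit of time is the time constant of the population.
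The input has correlation time $\tau$ and variance $D=\sigma^2/2$.

At fixed variance, a very fast input averages out, while a very slow one takes long to reach the amplitude needed for a switch.
One therefore expects a most effective correlation time, as in resonant activation over fluctuating barriers \cite{Doering1992,Hanggi1994,Reimann1997} and in the escape of active particles \cite{Caprini2021}.
Locating this optimum is harder than inferring its existence.
For dichotomous noise and piecewise linear potentials it has been found asymptotically \cite{Boguna1998}.
For Gaussian colored noise it is usually estimated by approximate theories, by matching limiting regimes, or numerically \cite{Hanggi1994,Reimann1997,Taitelbaum2026}.

Vinci and Mattia \cite{Vinci2024} observed that at $\tau=1$ the total current $X=sR+H$ of system \eqref{eq:model} is an autonomous one-dimensional diffusion.
They also argued by perturbation theory that the optimum, if unique, lies at some $\tau\geq1$.
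This leads us to ask whether the solvable point can be the optimum itself.
In this Letter we prove that it is, for the integral relaxation time and the step gain $\Phi=\sgn$, whatever the values of $s$ and $\sigma$.
The step gain is the limit of their case study $\Phi=\tanh$ when $s$ and $\sigma$ grow at fixed ratio.
We know of no other bistable system with Gaussian colored noise whose optimum has been located exactly at all noise levels.

\paragraph*{The relaxation time $\Trel$ ---}
Let $\Phi$ be odd, set $R(0)=R_0\in(0,1]$, and draw $H(0)$ from its stationary law.
We measure the lifetime of the memory by the integral relaxation time \cite{Agmon1985,Malakhov1997}
\begin{equation}
 \Trel(\tau)=\frac{1}{R_0}\int_0^\infty\langle R(t)\rangle\,dt .
\label{eq:defT}
\end{equation}
For Poissonian jumps between two symmetric states with mean residence time $\langle T\rangle$, this equals $\langle T\rangle/2$.
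So does the inverse dominant eigenvalue $1/|\lambda_1|$ used in Ref.~\cite{Vinci2024}.
The two differ in general, and all our results concern $\Trel$.

From now on currents are measured in units of $\sqrt D$, so that $D=1$ and $s$ stands for $s/\sqrt D$.
Let $\varphi$ and $N$ be the standard Gaussian density and distribution function, and put
\begin{equation}
\begin{split}
 m(z)&=\frac{N(z)}{\varphi(z)}=\int_0^\infty e^{zk-k^2/2}\,dk ,\\
 Q_*(z)&=m(s)\varphi(z)-N(z).
\end{split}
\label{eq:mQ}
\end{equation}
Note that $m'=1+zm>0$, so $Q_*>0$ for $z<s$.

\begin{theorem}\label{th:main}
Let $\Phi=\sgn$, $s>0$ and $R_0\in(0,1]$. For every $\tau>0$ with $\tau\neq1$,
\begin{equation}
 \Trel(\tau)>\Trel(1)=1+\frac1{R_0}\int_{-sR_0}^{sR_0}\frac{Q_*(z)}{s-z}\,dz .
\label{eq:main}
\end{equation}
\end{theorem}

We do not solve the two-dimensional problem for $\tau\ne1$.
Instead we reduce it to an integral equation on the threshold line $X=0$, and compare it with a population that is reflected at this line.
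The reflected population produces the same function $Q_*$ for every $\tau$.
A minimum principle then shows that the true population can only relax more slowly.

\paragraph*{The threshold operator $\Kop$ ---}
Write $\nu=1/\tau$ and $Z=sR$.
For an initial state $(Z,H)=(z,h)$ we set $x=z+h$ and $\theta=s-z$.
The total current obeys
\begin{equation}
 dX=[s\sgn X-\nu X+(\nu-1)Z]\,dt+\sqrt{2\nu}\,dW .
\label{eq:X}
\end{equation}
Let $T_0$ be the first zero of $X$.
If $x>0$, then until $T_0$ we have $Z_t=s-\theta e^{-t}$, and $X$ coincides with the Gaussian process
\begin{equation}
 \xi_t=\xi^0_t+xe^{-\nu t}+\theta\,(e^{-\nu t}-e^{-t}),
\label{eq:free}
\end{equation}
where $d\xi^0=\nu(s-\xi^0)dt+\sqrt{2\nu}\,dW$ and $\xi_0^0=0$.

Consider the function
\begin{displaymath}
 \Theta(z,h)=\int_0^\infty\langle\sgn X_t\rangle_{z,h}\,dt ,
\end{displaymath}
which is odd under $(z,h)\to(-z,-h)$.
By the strong Markov property it solves
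\begin{equation}
 \Psi(z,h)=\big\langle T_0+\Psi(Z_{T_0},-Z_{T_0})\big\rangle_{z,h}
\label{eq:renewal}
\end{equation}
in the region $x\geq0$, $z\le s$.
For a bounded function $f$ on $[-s,s]$, define
\begin{equation}
 \Kop f(z)=\int_{-z}^\infty\varphi(h)\,
 \big\langle (s-Z_{T_0})f(Z_{T_0})\big\rangle_{z,h}\,dh .
\label{eq:K}
\end{equation}
The kernel of $\Kop$ is nonnegative and is carried by $(z,s)$, where it charges every subinterval.
Also, $|\Kop f(z)|\le(s-z)\sup_{[z,s]}|f|$.

\begin{lemma}\label{lem:flux}
Let $\Psi$ solve \EqRef{eq:renewal} for $-2s<z\le s$, with $\Psi(z,-z)$ smooth up to $z=s$.
Let $q(z)$ and $r(z)$ be the values of $\partial_z\Psi$ and $\partial_h\Psi$ at $(z,-z)$.
Then, for $-s\le z<s$,
\begin{equation}
 (s-z)\int_{-z}^\infty\varphi\,\partial_z\Psi\,dh=\Kop q=\nu\varphi\, r-N .
\label{eq:flux}
\end{equation}
\end{lemma}

To see this, note that $\Psi$ solves the backward equation
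\begin{equation}
 (s-z)\partial_z\Psi+\nu(\partial_h^2-h\partial_h)\Psi=-1 .
\label{eq:backward}
\end{equation}
With $-\log(s-z)$ as time, this is a parabolic Dirichlet problem on $x>0$ with smooth data.
Since $T_0$ is at most the time $H$ takes to hit $-s$, it has exponential tails, and $\Psi$ grows at most linearly in $h$.
By the interior and boundary Schauder estimates \cite{Lieberman1996}, $\Psi$ is smooth up to $x=0$.
The same estimates show that $\partial_h\Psi$ and $(s-z)\partial_z\Psi$ grow at most polynomially in $h$, uniformly for $-s\le z<s$.
The function $(s-z)\partial_z\Psi$ solves \EqRef{eq:backward} with zero right-hand side, so optional stopping at $T_0$ gives the first equality.
Integrating \EqRef{eq:backward} against $\varphi(h)$ over $h>-z$ gives the second.~$\blacksquare$

From here on, $q$ and $r$ refer to $\Psi=\Theta$.
Appendix A shows that Lemma~\ref{lem:flux} applies, that $q$ and $r$ are smooth \emph{even} functions on $[-s,s]$, and that $q\geq0$.
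The rate equation gives $R_0\Trel=R_0+\int\varphi(h)\Theta(sR_0,h)\,dh$.
Using \EqRef{eq:flux} for $x>0$ and its mirror image for $x<0$, we obtain
\begin{equation}
 \Trel(\tau)=1+\frac1{R_0}\int_{-sR_0}^{sR_0}\frac{\Kop q(z)}{s-z}\,dz .
\label{eq:TK}
\end{equation}
The excess
\begin{equation}
 E(z)=\Kop q(z)-Q_*(z)=\varphi(z)\,[\nu r(z)-m(s)]
\label{eq:E}
\end{equation}
is smooth and even, and $E(s)=0$.
At $\tau=1$, $\Theta$ depends on $x$ alone, so $r$ is constant and $E\equiv0$.
This proves the formula for $\Trel(1)$.
It remains to show that $E\geq0$ and $E(0)>0$ when $\tau\neq1$.

\paragraph*{A reflected population ---}
We first write $Q_*$ as an image of $\Kop$.

\begin{lemma}\label{lem:ref}
For every $\tau$ there is a smooth, positive, nonincreasing function $q_*$ on $[-s,s]$ with $\Kop q_*=Q_*$.
If $\tau\neq1$, then $q_*(-s)>q_*(s)$.
\end{lemma}

To construct it, keep $Z_t=s-\theta e^{-t}$ for all times and reflect the current at zero:
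\begin{displaymath}
 d\rho=[\nu(s-\rho)+(1-\nu)\theta e^{-t}]\,dt+\sqrt{2\nu}\,dW+dL .
\end{displaymath}
Here $\rho_0=x$, and $L$ is the minimal push that keeps $\rho\geq0$.
Skorokhod's formula \cite{Skorokhod1961} reads
\begin{equation}
 \rho_t=\xi_t+\sup_{u\le t}\,\max\{0,-e^{\nu(u-t)}\xi_u\}.
\label{eq:skorokhod}
\end{equation}
Thus $\rho_t$ is a supremum of affine functions of $(x,\theta)$, and so it is convex.
Its slope in $x$ is $e^{-\nu t}$ before $T_0$ and zero afterwards.
Its slopes in $\theta$ lie between $0$ and $e^{-\nu t}-e^{-t}$.

Let $\rho^0$ and $L^0$ correspond to $x=\theta=0$, and define
\begin{equation}
\begin{split}
 \Psi_*&=\tau\,m(s)\lim_{t\to\infty}\langle L^0_t-L_t\rangle\\
 &=m(s)\,[\tau x+(\tau-1)\theta-J(x,\theta)],\\
 J(x,\theta)&=\int_0^\infty\langle\rho_t-\rho^0_t\rangle\,dt .
\end{split}
\label{eq:Psi}
\end{equation}
The second line follows by integrating the equation for $\rho$, and $J$ converges because of the slope bounds.
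The stationary density of $\rho^0$ is $\varphi(\rho-s)/N(s)$, so $\langle L^0_t\rangle$ grows at the asymptotic rate $\nu/m(s)$.
Since $L=0$ until $T_0$, the strong Markov property shows that $\Psi_*$ solves \EqRef{eq:renewal}.
Its boundary values are smooth (Appendix A).

Now $\partial_h\Psi_*=\tau m(s)\langle e^{-\nu T_0}\rangle$, which equals $\tau m(s)$ on the threshold line.
Lemma~\ref{lem:flux} therefore gives $\Kop q_*=Q_*$, with
\begin{displaymath}
 q_*(z)=m(s)\,[1+\partial_\theta J(0,s-z)].
\end{displaymath}
As $\partial_\theta J$ lies between $0$ and $\tau-1$, the function $q_*$ is positive.
As $J$ is convex, $q_*$ is nonincreasing.

Finally, let $\tau\neq1$, $x=0$ and $t>0$.
With positive probability the path $\xi$ for $\theta=s$ stays arbitrarily close to zero on $[0,t]$.
By \EqRef{eq:skorokhod}, the second difference of $\rho_t$ over $\theta=0,s,2s$ is then close to $s|e^{-\nu t}-e^{-t}|>0$.
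Hence $J(0,\theta)$ is not affine on $[0,2s]$.~$\blacksquare$

Convexity does not depend on the sign of $\tau-1$.
This is why detuning in either direction slows the relaxation.

\paragraph*{Monotonicity of $\Kop$ ---}
To compare $q$ with $q_*$ we need to know how the kernel varies with its starting point.

\begin{lemma}\label{lem:kernel}
Let $-s\le z<z'<s$, and let $f\geq0$ be bounded and vanish on $[-s,z']$.
Then $\Kop f(z)\le\Kop f(z')$.
If $z'\le0$, then also
\begin{equation}
 \frac{\Kop f(z)}{Q_*(z)}\le\frac{\Kop f(z')}{Q_*(z')} .
\label{eq:kernel}
\end{equation}
\end{lemma}

For the proof, let $H$ be stationary on the whole time axis and put $\zeta_t=s-e^{-t}$.
Let $A_{z,y}$ be the event that $H_t+\zeta_t>0$ whenever $z\le\zeta_t\le y$.
It suffices to treat the case where $(s-y)f(y)$ is the indicator of $(y_1,y_2]$, with $z'<y_1<y_2<s$.
Then
\begin{displaymath}
\begin{split}
 \Kop f(z')&=\Pr(A_{z',y_1}\cap A^c_{y_1,y_2}),\\
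 \Kop f(z)&=\Pr(A_{z,z'}\cap A_{z',y_1}\cap A^c_{y_1,y_2}),
\end{split}
\end{displaymath}
which proves the first claim.

For the second we use the FKG inequality \cite{FKG1971,Karlin1980}: under a density with $p(u\vee v)p(u\wedge v)\geq p(u)p(v)$, increasing events are positively correlated.
An OU process sampled on a grid has such a density, and keeps it when each coordinate is conditioned to exceed a threshold.
On refining the grid, $A_{z,z'}$ and $A_{y_1,y_2}$ are seen to be positively correlated given $A_{z',y_1}$.
Therefore
\begin{displaymath}
 \frac{\Kop f(z)}{\Kop f(z')}\le\frac{\Pr(A_{z,y_1})}{\Pr(A_{z',y_1})}\le\frac{S(z)}{S(z')} ,
\end{displaymath}
where
\begin{displaymath}
\begin{split}
 S(z)&=\int_0^\infty\varphi(x-z)\,\chi(x,s-z)\,dx ,\\
 \chi(x,\theta)&=\Pr(\xi_u>0\ \text{for all}\ u\le t),
\end{split}
\end{displaymath}
and $t$ is fixed at the time $\zeta$ takes to go from $z'$ to $y_1$.
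It is now enough to show that $S/Q_*$ is nondecreasing on $[-s,0]$.

Set $z=-b$ with $0\le b\le s$, so that $\theta=s+b$.
Write $g=1/m(-b)$ and $g_s=1/m(s)$.
We must prove that
\begin{equation}
 \frac{S'}{S}\geq\frac{Q_*'}{Q_*}=\frac{b\,m(s)-1}{m(s)-m(-b)}=g-\frac{g(g-b)}{g-g_s},
\label{eq:hazard}
\end{equation}
where
\begin{equation}
 S'=\int_0^\infty\varphi(x+b)\,[(x+b)\chi-\partial_\theta\chi]\,dx .
\label{eq:Sprime}
\end{equation}

If $\tau\le1$, \EqRef{eq:free} gives $\partial_\theta\chi\le0$, so $S'/S\geq b$.
Since $b\,m(-b)<1$, this implies \eqref{eq:hazard}.

If $\tau>1$, \EqRef{eq:free} gives $\partial_\theta\chi\le\partial_x\chi$.
Introduce the weight $w(x)=gN(-b-x)$ and, at fixed $b$, the function $F(\theta)=\int_0^\infty w\chi\,dx$.
The ratio $w(x)/\varphi(x+b)=m(-b-x)/m(-b)$ starts at $1$ and decreases.
In \EqRef{eq:Sprime} we split the coefficient of $\partial_\theta\chi$ as $\varphi=w+(\varphi-w)$.
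In the second part we bound $\partial_\theta\chi$ by $\partial_x\chi$ and integrate by parts.
The result is
\begin{equation}
 S'\geq gS-F'(\theta).
\label{eq:SF}
\end{equation}
Because $\chi$ increases with $x$ while $w/\varphi$ decreases, Chebyshev's integral inequality gives
\begin{equation}
 \frac{F(\theta)}{S}\le\frac{\int_0^\infty w\,dx}{N(-b)}=g(g-b).
\label{eq:cheb}
\end{equation}

The event defining $\chi$ is jointly convex in $x$, $\theta$ and the Gaussian path $\xi^0$, and $w$ is log-concave.
By Pr\'ekopa's theorem \cite{Prekopa1973}, marginals of log-concave functions are log-concave.
Applying it on a time grid and passing to the limit shows that $F$ is log-concave.
Together with $\chi(x,\theta)\le\chi(x+\theta,0)$, this yields
\begin{equation}
\begin{split}
 \theta\,\frac{F'(\theta)}{F(\theta)}&\le\log\frac{F(\theta)}{F(0)}\le\log\Gamma ,\\
 \Gamma&=\frac{\int_0^\infty w(x)\chi(x+\theta,0)\,dx}{\int_0^\infty w(x)\chi(x,0)\,dx}.
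\end{split}
\label{eq:prekopa}
\end{equation}
Appendix B proves two elementary bounds, valid for all $t>0$ and $0\le b\le s$:
\begin{equation}
 \Gamma\le4.8<e^{\pi/2},\qquad g-g_s\le\frac{2\theta}{\pi}.
\label{eq:two}
\end{equation}
Hence $F'/F\le1/(g-g_s)$, and Eqs.~\eqref{eq:SF} and \eqref{eq:cheb} give \eqref{eq:hazard}.~$\blacksquare$

\paragraph*{The minimum at $\tau=1$ ---}
We now finish the proof of Theorem~\ref{th:main} by a minimum principle.
The idea that the shape of a kernel forces positivity of the solution of a first-kind equation is known for convex kernels \cite{Gatheral2012}.

Let $f$ be a linear combination of $q$ and $q_*$, and suppose that $f(z)=0$ and $f\geq0$ on $[z,s]$.
If $z<s$, the interval $[z,z+\delta]$ contributes only $o(\delta)$ to $\Kop f(z)$, because $f=O(\delta)$ there and the mass of the interval tends to zero.
Lemma~\ref{lem:kernel} with $z'=z+\delta$ then gives
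\begin{equation}
\begin{split}
 (\Kop f)'(z)&\geq0,\\
 (\Kop f/Q_*)'(z)&\geq0\quad\text{if } z<0 .
\end{split}
\label{eq:touch}
\end{equation}
The first inequality also holds at $z=s$, since then $\Kop f(y)=O((s-y)^2)$.

Let $\kappa\geq0$ be the minimum of $q/q_*$ on $[0,s]$, attained at $b$, and suppose that $\kappa<1$.
We apply \eqref{eq:touch} to $q-\kappa q_*$ at $b$.
Since $Q_*'(z)=-\varphi(z)[1+z\,m(s)]$, we get
\begin{equation}
 E'(b)\geq(1-\kappa)\,\varphi(b)\,[1+b\,m(s)]>0 .
\label{eq:right}
\end{equation}

Next set $\kappa'=q(b)/q_*(-b)\le\kappa$.
The function $q-\kappa'q_*$ vanishes at $-b$ and is nonnegative on $[0,s]$.
It is also nonnegative for $y\in[-b,0]$, because $q$ is even and $q_*$ is nonincreasing:
\begin{displaymath}
 q(y)\geq\kappa q_*(|y|)\geq\kappa q_*(b)=\kappa'q_*(-b)\geq\kappa'q_*(y).
\end{displaymath}
So \eqref{eq:touch} applies at $-b$ too.
If $b\,m(s)\le1$, its first line gives $E'(-b)\geq0$.
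If $b\,m(s)>1$, its second line gives $(E/Q_*)'(-b)\geq0$.
In that case $Q_*'(-b)>0$, and
\begin{displaymath}
 E(-b)=E(b)\geq-(1-\kappa)Q_*(b)\geq-(1-\kappa)Q_*(-b).
\end{displaymath}
It follows that $E'(-b)\geq-(1-\kappa)\varphi(b)[b\,m(s)-1]$.
In both cases \EqRef{eq:right} yields $E'(b)+E'(-b)>0$, which is impossible for an even function.

Therefore $q\geq q_*$ on $[0,s]$.
Then $E=\Kop(q-q_*)\geq0$ on $[0,s]$, and by symmetry on $[-s,s]$.
Suppose finally that $\tau\neq1$ and $E(0)=0$.
Then $q=q_*$ on $[0,s]$, so $q(y)=q_*(|y|)\le q_*(y)$ on $[-s,s]$.
By Lemma~\ref{lem:ref} the inequality is strict near $-s$.
This gives $E(-s)<0=E(s)$, again contradicting evenness.
Hence $E(0)>0$, and \EqRef{eq:TK} proves the theorem.~$\blacksquare$

\paragraph*{Beyond the step gain ---}
Smoothing the threshold moves the optimum away from $\tau=1$.
The next result is a strict counterpart, for $\Trel$, of the sign that Ref.~\cite{Vinci2024} gives for the slope of $2/|\lambda_1|$.

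\begin{theorem}\label{th:smooth}
Let $\Phi$ be odd and smooth, with $|\Phi|\le1$ and bounded derivatives.
Assume that $\Phi'$ is positive and strictly decreasing on $(0,\infty)$.
Then $\partial_\tau\Trel|_{\tau=1}<0$ for all $s>0$ and $R_0\in(0,1]$.
\end{theorem}

To prove it, let $\mathcal G_\nu$ be the generator of $(Z,H)$.
On functions of $x$, $\mathcal G_1$ acts as $\mathcal A=\partial_x^2+[s\Phi(x)-x]\partial_x$ \cite{Vinci2024}.
Using this one-dimensional diffusion, define
\begin{displaymath}
\begin{split}
 \psi(x)&=\int_0^\infty\langle\Phi(X_t)\rangle_x\,dt ,\\
 v(x)&=\int_0^\infty e^{-t}\langle\psi'(X_t)\rangle_x\,dt .
\end{split}
\end{displaymath}
Then $\mathcal A\psi=-\Phi$ and $(1-\mathcal A)v=\psi'$.
Integrating these equations against the stationary density shows that $\psi'$, $v$ and $v'$ are bounded, and the higher derivatives then grow at most polynomially.
With $G=h\psi'-\psi''$, direct calculation gives
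\begin{displaymath}
\begin{split}
 \mathcal G_\nu\psi&=-\Phi+(1-\nu)G ,\\
 \mathcal G_1(hv-v')&=-G+s\Phi'v' .
\end{split}
\end{displaymath}
All these observables are odd, so their means decay exponentially, uniformly for $\tau$ near $1$ (Appendix A).
The first identity gives $R_0[\Trel(\tau)-\Trel(1)]=(1-\nu)\int_0^\infty\langle G\rangle\,dt$, and the integral is continuous in $\tau$.
In the second, $hv-v'$ has zero initial mean by Gaussian integration by parts.
Hence
\begin{equation}
 \partial_\tau\Trel|_{\tau=1}=\frac{s}{R_0}\int_0^\infty\langle\Phi'(X_t)\,v'(X_t)\rangle\,dt .
\label{eq:slope}
\end{equation}

At $\tau=1$, $|X|$ is a one-dimensional diffusion, so it preserves order.
Differentiating the flow gives
\begin{displaymath}
 \psi'(x)=\int_0^\infty\Big\langle\Phi'(X_t)\,e^{\int_0^t[s\Phi'(X_u)-1]du}\Big\rangle_x dt .
\end{displaymath}
Thus $\psi'$, and then $v$, is even and strictly decreasing in $|x|$.
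So $\Phi'v'$ is odd, nonpositive for $x>0$, and not identically zero.
Paths that have visited zero contribute nothing to \EqRef{eq:slope}, by symmetry.
Its integrand therefore equals
\begin{displaymath}
 \int_0^\infty[\varphi(x-sR_0)-\varphi(x+sR_0)]\,
 \langle\Phi'v';\,T_0>t\rangle_x\,dx ,
\end{displaymath}
which is negative.~$\blacksquare$

The shift disappears at high gain.
For $\Phi(x)=\tanh(x/\varepsilon)$, the time $\Trel$ converges to its step-gain value as $\varepsilon\to0$, locally uniformly in $\tau$ (Appendix A).
By Theorem~\ref{th:main}, its minimizers over any fixed compact interval of $(0,\infty)$ containing $1$ converge to $1$.

\paragraph*{Conclusions ---}
For a symmetric threshold population, the correlation time that makes the model solvable also minimizes the integral relaxation time, at every noise level.
The one-dimensional solution of Ref.~\cite{Vinci2024} thus acquires a second use.
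Equation~\eqref{eq:main} is the sharp guarantee on the lifetime of the memory when the variance of the OU input is known but its correlation time is not.
Conversely, the position of the minimum reveals the time constant of such a population without knowledge of $s$ or $\sigma$.
We have not proved that $1/|\lambda_1|$ has the same minimizer, nor that $\Trel$ is monotone on each side of $\tau=1$.

\paragraph*{Appendix A: regularity ---}
\emph{Existence and order.}
For a given input, the map
\begin{displaymath}
 Z\mapsto ze^{-t}+s\int_0^te^{u-t}\sgn(Z_u+H_u)\,du
\end{displaymath}
preserves order.
Iterating it from above with $\sgn0=1$, and from below with $\sgn0=-1$, gives a largest and a smallest solution, both adapted.
For either one, $X$ solves \EqRef{eq:X} with $Z$ a bounded functional of its past.
By Girsanov's theorem the law of $X$ is unique and does not depend on $\sgn0$.
The two solutions therefore coincide almost surely, and they are nondecreasing in $z$ and $h$.
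In particular $q\geq0$.

\emph{Decay.}
Let $\Phi$ be odd and nondecreasing, with $|\Phi|\le1$ and $\Phi(s)>0$, and let $|z|\le2s$.
Run independent copies from $(z,h)$ and $(-z,-h)$.
Wait until $H<-3s$ and $H'>3s$ have held for a fixed time, long enough to force $Z<0<Z'$.
This waiting time has tail at most $C(1+|h|)e^{-ct}$.
Afterwards use the same noise for both copies, so that they stay ordered (a splitting argument as in Ref.~\cite{Dubins1966}).

An odd observable has opposite means in the two copies.
If it is nondecreasing in $z$ and $h$ and grows polynomially, this coupling and the reversed one show that its mean decays exponentially.
The same holds on $|z|\le s$ for any odd observable with polynomially bounded gradient.
Indeed, it becomes nondecreasing on adding a suitable nondecreasing function $Cz(1+h^{2k})+C'(h+h^{2k+1})$.
The constants are uniform when $\tau$ stays in a compact set and $\Phi(s)$ is bounded away from zero.

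\emph{Smoothness along the threshold.}
If $X_0=0$, then $z$ enters \EqRef{eq:X} only through the square-integrable drift $(\nu-1)ze^{-t}$.
Relative to $z=0$, the law of $X$ thus has density $\exp(z\eta-z^2\langle\eta^2\rangle/2)$, with $\eta$ centered Gaussian.
Every $z$-derivative of $\langle\sgn X_t\rangle_{z,-z}$ is therefore bounded uniformly in $t$.
The function itself decays exponentially, so its derivatives do too, by the Landau-Kolmogorov interpolation inequality.
Hence $\Theta(z,-z)$ is smooth for $|z|<2s$.
The same argument applies to $J(0,\theta)$, since $\langle\rho_t^2\rangle$ is bounded in $t$.
Equation~\eqref{eq:renewal} and its mirror image also show that $\Theta$ is continuous up to $z=\pm s$, so \EqRef{eq:TK} holds at $R_0=1$.

\emph{Matching across the threshold.}
For $|z|<s$, $\Theta$ is continuous and is smooth up to the line $x=0$ from each side.
The process $\Theta(Z_t,H_t)+\int_0^t\sgn X_u\,du$ is a martingale.
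A jump of $\partial_h\Theta$ would add a local-time term to it in the It\^o-Tanaka formula, so there is no jump.
The tangential derivative has none either.
Since $\Theta$ is odd, $q$ and $r$ are even.
They are smooth on $[-s,s)$, and hence on $[-s,s]$.

\emph{High gain.}
Realize the inputs for all $\tau$ as time rescalings of one OU path, and let $\varepsilon\to0$ and $\tau_\varepsilon\to\tau$.
The paths $Z$ are uniformly Lipschitz.
Any limit point lies between the smallest and the largest step-gain solutions, so it equals them.
The uniform decay then gives convergence of $\Trel$.

\paragraph*{Appendix B: the bounds \eqref{eq:two} ---}
The function $1/m$ is convex \cite{Sampford1953}, so $(g-g_s)/\theta$ is largest at $b=s$.
There $g-g_s=-\partial_s\log[N(s)N(-s)]$.
Computing the Gaussian measure outside a square in polar coordinates gives
\begin{displaymath}
 N(s)N(-s)=\frac1\pi\int_0^{\pi/4}e^{-s^2\sec^2\alpha/2}\,d\alpha .
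\end{displaymath}
Hence $(g-g_s)/s$ is an average of $\sec^2\alpha$ with a decreasing weight.
It is at most the uniform average $4/\pi$, which proves the second bound.

For the first, consider
\begin{displaymath}
 V(x)=x+s\int_0^xm(s-y)\,dy .
\end{displaymath}
This function is increasing and concave, and $V''+(s-x)V'=-x$.
Let $\hat\xi$ be the process \eqref{eq:free} with $\theta=0$ and with the additional drift $2\nu V'/V$.
The Doob transform by $V$ gives
\begin{displaymath}
 \frac{\chi(x,0)}{V(x)}=\Big\langle\frac{1}{V(\hat\xi_t)}
 \exp\Big[-\nu\int_0^t\frac{\hat\xi_u\,du}{V(\hat\xi_u)}\Big]\Big\rangle_x .
\end{displaymath}
The right-hand side decreases with $x$, since $\hat\xi$ preserves order and both $V$ and $x/V$ increase.
Moreover, $w(y-\theta)\mathbf 1_{y>\theta}/w(y)$ is nondecreasing because $w$ is log-concave.
Chebyshev's inequality therefore gives
\begin{displaymath}
 \Gamma\le\langle V(x+\theta)\rangle_w/\langle V(x)\rangle_w ,
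\end{displaymath}
where $\langle\cdot\rangle_w$ is the average with weight $w$ on $(0,\infty)$.

Put $\beta=1/\langle x\rangle_w$.
By concavity and $\theta\le2s$, the numerator is at most $V(2s)+V'(2s)/\beta$.
By \EqRef{eq:mQ}, $V'$ is log-convex, and $V''(0)=-sV'(0)$, so $V'(x)\geq V'(0)e^{-sx}$.
A log-concave law on the half-line is smaller in convex order than the exponential law of the same mean, because the difference of their densities has sign pattern $-,+,-$.
Thus $\langle e^{-sx}\rangle_w\le\beta/(s+\beta)$, and the denominator is at least $V'(0)/(s+\beta)$.
We conclude that
\begin{equation}
 [1+s\,m(s)]\,\Gamma\le(s+\beta)\,[V(2s)+V'(2s)/\beta].
\label{eq:Gamma}
\end{equation}

To bound $\beta$, let $M_n=\int_0^\infty x^ne^{-bx-x^2/2}dx$, so that $M_{n+1}+bM_n=nM_{n-1}$.
Then $\beta=2M_1/M_2=b+M_3/M_2$.
The first expression increases with $b$ and exceeds $1$ at $b=0$, so $\beta>1$.
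The inequality $M_3^2\le M_2M_4$ gives $\beta(\beta-b)\le3$, hence $\beta(\beta-s)\le3$.
It follows that $\beta\le\beta_0=s+\frac12+\frac1s$, because
\begin{displaymath}
 \beta_0(\beta_0-s)-3=\frac{(s-2)^2(2s+1)}{4s^2}\geq0 .
\end{displaymath}
Since $V(2s)\geq2sV'(2s)$, the right-hand side of \eqref{eq:Gamma} increases with $\beta$ for $\beta>1$.
We may thus replace $\beta$ by $\beta_0$.
Using $\beta_0\geq2$ and $V'(2s)=1+s\,m(-s)\le2$, it remains to show that
\begin{displaymath}
\begin{split}
 \Delta(s)={}&4.8\,[1+s\,m(s)]-2-s\\
 &-\Big(1+\frac s2+2s^2\Big)\Big(2+\int_{-s}^sm\,dz\Big)
\end{split}
\end{displaymath}
is nonnegative.

Write $m(z)=\sum a_nz^n$, where $a_0=\sqrt{\pi/2}$, $a_1=1$ and $a_n=a_{n-2}/n$.
This sequence decreases.
For $n\geq8$, the coefficient of $s^{n+1}$ in $\Delta$ is
\begin{displaymath}
\begin{cases}
 a_n\big(4.8-\frac{2}{n+1}-\frac{4n}{n-1}\big)>0,& n\ \text{even},\\[2pt]
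 (4.8\,a_{n-2}-a_{n-1})/n>0,& n\ \text{odd}.
\end{cases}
\end{displaymath}
The coefficients of $s^0,\dots,s^8$ are at least $0.8$, $1.5$, $-0.46$, $-2.43$, $1.39$, $-0.15$, $0.28$, $-0.01$ and $0.04$.
Therefore
\begin{displaymath}
\begin{split}
 \Delta(s)\geq{}&(0.8-0.46s^2+0.07s^4)\\
 &+(1.5s-2.43s^3+1.2s^4)\\
 &+(0.12s^4-0.15s^5+0.2s^6)\\
 &+(0.08s^6-0.01s^7+0.04s^8).
\end{split}
\end{displaymath}
Each bracket is nonnegative by the inequality of arithmetic and geometric means.
For the second one, split $1.2s^4$ in halves and use $3(0.54)^{1/3}>2.43$.
This proves $\Gamma\le4.8$.~$\blacksquare$

\end{document}
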